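\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Hypothesis $\mathsf{H}(p,s)$}
\newtheorem*{mainrepeat}{Theorem \ref{thm:main}}
\newtheorem*{lowrepeat}{Theorem \ref{thm:lowdeg}}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\Contraction}{\textnormal{\textsc{Contraction}}_\infty}
\newcommand{\NonExp}{\textnormal{\textsc{NonExp}}_\infty}
\DeclareMathOperator{\poly}{poly}
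\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\blk}{blk}
\DeclareMathOperator{\Pub}{Pub}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\Var}{Var}

\title{A Conditional Gap Between Query and Time Efficiency\\ for Contraction Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-fixed point of an $\ell_\infty$-contraction $f\colon[0,1]^k\to[0,1]^k$ can be found with $O(k\log(1/\eps))$ queries~\cite{CLY25}. By a recent breakthrough it can also be found in polynomial time, using many more queries~\cite{Ope26}. We show that, under an average-case hardness hypothesis, no algorithm achieves both bounds at once.

The hypothesis is that polynomial-size circuits cannot detect a certain dense subhypergraph planted in a random hypergraph with edges of polynomial size. Assuming it, every randomized polynomial-time algorithm needs $\Omega(k^{1.05}\log(1/\eps)/\log k)$ queries on $(1-\eps)$-contractions, whenever $2^{-\poly(k)}\le\eps\le k^{-1.05}$. For $\eps\approx k^{-1.05}$ this is tight: polynomial-time algorithms then have query complexity $\Theta(1/\eps)$, although $O(k\log k)$ queries suffice with unlimited time. It also follows that the balanced-point method of~\cite{CLY25} has no polynomial-time implementation.

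The hypothesis belongs to a well-studied family, but its parameter range is not a standard one. In its support we prove unconditionally that low-degree tests fail on the planted problem.
\end{abstract}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

A map $f\colon[0,1]^k\to[0,1]^k$ is a \emph{$(1-\gamma)$-contraction} under the $\ell_\infty$-norm if it shrinks every distance by a factor of $1-\gamma$ or better. By Banach's theorem~\cite{Ban22} such a map has exactly one fixed point. Approximating this point is a basic algorithmic task. It captures, among other problems, approximating the values of Shapley's stochastic games~\cite{Sha53} and solving simple stochastic games~\cite{Con92} and mean-payoff games~\cite{ZP96}.

We study the black-box problem $\Contraction(\eps,\gamma,k)$: given an oracle for $f$, find a point $x$ with $\norm{f(x)-x}\le\eps$. An algorithm for this problem spends two resources, \emph{queries} to $f$ and \emph{time}. Each is now known to be polynomial in $k$ and $\log(1/\eps)$. This paper asks whether the best query bound survives when the time has to be polynomial. For convex feasibility it does: Vaidya's method~\cite{Vai96} matches the number of oracle calls of the center-of-gravity method up to a logarithmic factor, and it runs in polynomial time.\medskip

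\noindent\textbf{Prior work on {\normalfont$\Contraction(\eps,\gamma,k)$}.}
Halpern's iteration uses $O(1/\eps)$ queries in any norm and any dimension~\cite{Hal67,SS17,CC23}. Shellman and Sikorski~\cite{SS03} obtained time $O(\log^k(1/\eps))$. Chen, Li and Yannakakis~\cite{CLY25} showed that $O(k\log(1/\eps))$ queries suffice. Their algorithm maintains a nonconvex set of candidates and queries a \emph{balanced point}, which halves the volume of this set whatever the answer is.

Later work attacked the cost of finding such points. Feodorov and Haslebacher~\cite{FH26} achieved time $(k\log(1/\eps))^{O(k)}$ with $O(k^2\log(1/\eps))$ queries. Chen, Li and Yannakakis~\cite{CLY26} achieved the same time with $O(k\log(1/\eps))$ queries, by observing that balanced points are themselves fixed points of a nonexpansive map. That paper is our starting point.

Along a different route, Soleymani and Farina~\cite{SF26} gave a quasipolynomial-time algorithm and OpenAI~\cite{Ope26} gave a polynomial-time one; see the exposition of Fearnley~\cite{Fea26}. The query bound in~\cite{Ope26} is a polynomial of high degree in $k$ (see~\cite{Exp26} for explicit bounds). Lower bounds for the problem, such as those of~\cite{Ora26}, are information-theoretic, and so they cannot exceed $O(k\log(1/\eps))$.

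Since nonexpansive maps can now be handled in polynomial time, the only step of~\cite{CLY26} that is still expensive is a volume computation. One might hope to replace that step by sampling or by a surrogate potential, as was done in the convex case.\medskip

\noindent\textbf{Our first contribution.}
We show that, conditionally, neither this plan nor any other can succeed. Our hypothesis, $\Hyp(9,19)$, concerns a random hypergraph with $N$ vertices and $N^{19/9}$ edges, each of size about $N^{1/3}$. It says that polynomial-size circuits cannot detect whether about $N$ of the edges have been planted inside a hidden set of about $N^{8/9}$ vertices. The precise statement is in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Assume $\Hyp(9,19)$, and let $2^{-\poly(k)}\le\eps\le k^{-1.05}$. Every randomized $\poly(k)$-time algorithm that solves $\Contraction(\eps,\eps,k)$ with probability at least $2/3$ makes
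\[
\Omega\left(k^{1.05}\cdot\frac{\log(1/\eps)}{\log k}\right)
\]
queries in the worst case.
\end{theorem}

To our knowledge this is the first lower bound for the problem that exceeds its query complexity. It covers the inverse-exponential accuracies that arise from games. At $\eps=1/\lceil k^{1.05}\rceil$ it reads $\Omega(1/\eps)$. At that accuracy, therefore, Halpern's iteration is optimal up to a constant factor among all polynomial-time algorithms, while an unrestricted algorithm needs only $O(k\log k)$ queries.

The particular exponents are not essential. We define a family of hypotheses $\Hyp(p,s)$, in which the edge size can be an arbitrarily small power of $N$. Any one of them gives the theorem with $1.05$ replaced by some constant greater than $1$.

The theorem also applies to the subroutine that \cite{FH26,CLY26} sought to speed up. Call a point \emph{$\alpha$-central} if every $\ell_\infty$-halfspace centered at it, in the sense of~\cite{CLY26}, contains at least an $\alpha$ fraction of the volume of the current candidate set. Balanced points are $1/2$-central.

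\begin{corollary}
Assume $\Hyp(9,19)$, and let $\eps=\gamma=1/\lceil k^{1.05}\rceil$. No $\poly(k)$-time procedure finds a $k^{-0.04}$-central point in every round of the candidate-set algorithm of~\cite{CLY25,CLY26}.
\end{corollary}
\begin{proof}
Each unsuccessful round deletes a halfspace centered at the query, and the volume of the candidate set stays at least $(\eps\gamma/4)^k$~\cite[Section 4.2]{CLY26}. Such a procedure would thus give a polynomial-time algorithm with $O(k^{1.04}\log k)$ queries.
\end{proof}

\noindent\textbf{Our second contribution.}
Our hypothesis is of the same kind as the unbalanced expansion assumption of Applebaum, Barak and Wigderson~\cite{ABW10} and the dense-versus-random conjectures of~\cite{BCCFV10,CDM17}. Those are usually stated for edges of constant or slowly growing size. Ours have polynomial size, and we do not know how to derive $\Hyp(p,s)$ from them or from planted clique. We therefore prove that the planted problem passes the standard test for hardness, the low-degree method~\cite{Hop18,KWB22}. A related analysis for constant edge size appears in~\cite{DMW23}.

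\begin{theorem}\label{thm:lowdeg}
Consider any polynomial of degree at most $N^{1/9}/4$ in the entries of the incidence matrix. Its expectations under the two distributions of $\Hyp(p,s)$ differ by $o(1)$ times its standard deviation under the unplanted distribution.
\end{theorem}

Gaps between the amount of data needed with and without a time limit are known in statistics and learning, for example in~\cite{BR13,DLS13}. There the data are random samples. Here the algorithm chooses its queries adaptively, and all answers must come from a single contraction. The contraction property forces every answer to point towards the fixed point in the coordinates where the query is farthest from it, and this is exactly the information that~\cite{CLY25} exploits. Our construction has to release this information in a form that an efficient algorithm cannot use. We borrow two tools: the step-by-step revelation of a random instance, as in Nemirovski's lower bound for parallel optimization~\cite{Nem94}, and the direct product argument of Canetti, Halevi and Steiner~\cite{CHS05}.

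Our result concerns black-box maps, and it says nothing about explicitly given games. We have not optimized the exponent $1.05$.

\section{Preliminaries}\label{sec:prelim}

We begin with the fixed point problems.

\begin{definition}[$\Contraction(\eps,\gamma,k)$ and $\NonExp(\eps,k)$]
In $\Contraction(\eps,\gamma,k)$ the input is an oracle for a map $f\colon[0,1]^k\to[0,1]^k$ with $\norm{f(x)-f(y)}\le(1-\gamma)\norm{x-y}$ for all $x,y$. The output must be a point $x$ with $\norm{f(x)-x}\le\eps$. The case $\gamma=0$, where $f$ is called \emph{nonexpansive}, is $\NonExp(\eps,k)$.
\end{definition}

Lower bounds for the first problem hold for the second as well. Time is measured in bit operations, queries are rational, and $\eps$ is a rational number with $\poly(k)$ bits. Our maps are piecewise linear with rational data, so the oracle can answer exactly.

Next we define the planted problem. Rows of the matrix below are edges and columns are vertices.

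\begin{definition}[Planted dense subhypergraph]\label{def:planted}
Fix integers $p\ge9$ and $s\ge2p+1$. For a power of two $a$, let
\[
N=a^p,\qquad K=a^s,\qquad \beta=a^3/N,\qquad \rho=N/K .
\]
Under $\calD_0$, the matrix $B\in\{0,1\}^{K\times N}$ has independent entries of mean $\beta$. Under $\calD_1$, we first draw independent bits $\sigma_1,\dots,\sigma_K$ of mean $\rho$ and $\pi_1,\dots,\pi_N$ of mean $1/a$. Given these, the entries of $B$ are independent, and $B_{i,t}$ has mean $\beta$ if $\sigma_i=0$ and mean $a\beta\pi_t$ if $\sigma_i=1$. Row $i$ is \emph{planted} if $\sigma_i=1$, and column $t$ is \emph{marked} if $\pi_t=1$.
\end{definition}

Thus a planted row has all its ones in marked columns, and every row has $a^3$ ones in expectation.

\begin{hypothesis}
For every family of circuits $C_a$ of size $\poly(a)$ and all sufficiently large powers of two $a$,
\[
\Big|\Pr_{B\sim\calD_1}[C_a(B)=1]-\Pr_{B\sim\calD_0}[C_a(B)=1]\Big|\le 1/2 .
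\]
\end{hypothesis}

Circuits may be taken to be randomized, since their coins can be fixed. They can sample the biased coins we need up to exponentially small error, which we ignore.

We use the following notation. We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$. For $E\ge0$ we write $\clip_E(y)=\max(-E,\min(E,y))$, applied coordinatewise to vectors. For $x\in\R^k$ and $I\subseteq[k]$, the \emph{$\theta$-quantile} of $x$ on $I$ is the $\lceil\theta|I|\rceil$-th smallest of the numbers $x_i$, $i\in I$; it is $0$ if $I$ is empty. Quantiles are $1$-Lipschitz under the $\ell_\infty$-norm. The class of $1$-Lipschitz functions is closed under negation, adding constants, minima, maxima and averages. A quantity is \emph{negligible} if it is $a^{-\omega(1)}$.

\section{A Hard Family of Nonexpansive Maps}\label{sec:construction}

In this section and the next we prove the following form of Theorem~\ref{thm:main}. The version in the introduction is the case $(p,s,c)=(9,19,1/20)$.

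\begin{mainrepeat}[Formal Version]
Assume $\Hyp(p,s)$ for some $p\ge9$ and $s\ge2p+1$, and fix $0<c<1/s$. Let $\ell=\ell(k)\le\poly(k)$ be a positive integer, and let $\eps=\eps(k)\le k^{-(1+c)\ell}$ be a positive rational with $\poly(k)$ bits. For all sufficiently large $k$, a randomized $\poly(k)$-time algorithm that solves $\Contraction(\eps,\eps,k)$ with probability at least $2/3$ makes at least $\ell k^{1+c}/100$ queries in the worst case.
\end{mainrepeat}

We first give some intuition. Our map reads a time $\psi(x)$ off its input and outputs the positions that the coordinates should have at that time. A query will advance the algorithm's knowledge by only one step. The usual way to arrange this is to hide a secret in fresh coordinates at every step, which gives at most $k$ steps. To get more, coordinates must be reused.

Time is divided into phases, and each phase into stages of $a$ steps. During a phase, coordinates called \emph{runners} move up at unit speed. In each stage a few hidden runners, the \emph{blockers}, turn around for good. Many other runners turn with them and resume their climb at random later steps. An algorithm would like to skip the stage by pushing all of these runners far down. It is stopped by the planted rows hidden among the runners, each of which may fall behind only by a bounded amount. The same planted rows serve throughout the phase.

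Their bounded lags would soon expose the planted rows. So in marked stages they fall further behind, which makes their statistics match those of the other runners. Each stage has \emph{gate} coordinates that can later cancel the lags of that stage, and the planted rows need only the gates of the marked stages. When the phase ends, we keep the planted rows, the blockers and the gates of the marked stages, and we recycle everything else. A phase then lasts almost $a$ steps for each coordinate it uses up.\medskip

\noindent\textbf{Parameters.}
Let $a$ be the largest power of two with $3a^s\le k$, and let $N,K,\beta,\rho$ be as in Definition~\ref{def:planted}. Then $3K\le k=O(K)$. Let $w$ be the power of two with $\log_2^2a\le w<2\log_2^2a$, and put
\[
n=\frac Nw,\qquad M=\frac Kw,\qquad U=5an,\qquad m=\left\lfloor\frac{k^{1+c}}{80an}\right\rfloor,\qquad H=2Um .
\]
There will be $m$ phases of $n$ stages each. Define $q$ by $(1-q)\beta=(21a-1)q$, so that $q\ge\beta/(21a)$. Using $K\ge aN^2$, we have for large $k$
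\begin{equation}\label{eq:params}
8H\le k^{1+c},\qquad mna\ge\frac{k^{1+c}}{90},\qquad \rho M=n,\qquad \frac{nq}{a}\ge\frac{a}{21w},\qquad wn=o(qM).
\end{equation}

\subsection{Tracks}

Let $\calL$ be the distribution on $\{0,1,\dots,a+1\}$ that gives probability $q$ to each $r\in[a]$, probability $20aq$ to $a+1$, and the rest to $0$. A \emph{track} consists of the following random data.

\begin{enumerate}
\item \emph{Rows.} Draw $(\sigma,\pi,B)$ as under $\calD_1$, with the same $a,\beta,\rho$ but only $M$ rows and $n$ columns. We call the columns \emph{stages}. Each row $i$ gets a uniformly random \emph{depth} $d_i\in[a]$. For each row $i$ and stage $t$, toss a coin $\xi_{i,t}$ of mean $q$ and define the \emph{label} $\nu_t(i)$ as follows.
\begin{itemize}
\item If $\xi_{i,t}=1$, then $\nu_t(i)=d_i$.
\item If $\xi_{i,t}=0$ and $B_{i,t}=1$, then $\nu_t(i)$ takes each value in $[a]\setminus\{d_i\}$ with probability $1/(21a-1)$, and the value $a+1$ with probability $20a/(21a-1)$.
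\item Otherwise $\nu_t(i)=0$.
\end{itemize}
\item \emph{Blockers.} Each stage $t$ has $w$ blockers. A blocker of stage $t$ has independent labels from $\calL$ in the stages before $t$, label $a+1$ in stage $t$, and no labels afterwards. Rows and blockers together are the \emph{runners}.
\item \emph{Gates.} For each $t\in[n]$ and $r\in[a]$ there is a gate, consisting of a set $G_{t,r}$ of $w$ coordinates and a uniformly random \emph{password} $(\phi_i)_{i\in G_{t,r}}$ with entries $\pm1$.
\item \emph{Placement.} The runners are assigned to $M+wn$ further coordinates by a uniformly random bijection. We identify a runner with its coordinate.
\end{enumerate}

The choice of $q$ gives the first of the following two facts, and the second is immediate.
\begin{itemize}
\item[(F1)] Given $\sigma$, $\pi$ and the depths, the labels of the unplanted rows are independent with law $\calL$.
\item[(F2)] In an unmarked stage, a planted row $i$ has label $0$ or $d_i$.
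\end{itemize}
Let $L_{t,r}$ be the set of runners with label $r$ in stage $t$, and let $L_t=L_{t,1}\cup\dots\cup L_{t,a+1}$. The \emph{kept} coordinates of the track are its planted rows, all its blockers, and the gates of its marked stages.

A track is \emph{regular} if it has at most $2n$ planted rows, it has at most $2n/a$ marked stages, and in each stage the number of unplanted rows with each nonzero label $r$ is within $1\%$ of $\calL(r)M$. By Chernoff bounds, a track is regular except with negligible probability. A regular track keeps at most $2n+wn+(2n/a)aw\le4wn$ coordinates.

Each phase $j\in[m]$ has $w$ independent tracks. Together they need $w(M+wn+wan)\le2K$ coordinates. They take, in a fixed order, the lowest-numbered coordinates that no earlier phase keeps. If all tracks are regular, the total number of kept coordinates is at most
\[
4w^2nm\le \frac{w^2k^{1+c}}{20a}\le K,
\]
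because $k=O(K)$ and $k^c=O(a^{cs})$ with $cs<1$. So everything fits into $[k]$. For the rest of this section we assume that all tracks are regular.

\subsection{The map}

We define a map $f\colon\R^k\to\R^k$ in three steps.\medskip

\noindent\textbf{The clock.}
Fix a track. Let $\med_t(x)$ be the $1/2$-quantile of $x$ on $L_t$, and let $\low_{t,r}(x)$ be the $1/4$-quantile of $x$ on $L_{t,r}$. Let $\blk_t(x)$ be the maximum of $x_i$ over the blockers of stage $t$. With $b_t=4at$, put
\[
P_{t,r}(x)=b_t+r+\tfrac12\Big(\low_{t,r}(x)-\min\big(\med_t(x),\blk_t(x)\big)\Big)_+\qquad(t\in[n],\ r\in[a]).
\]
Phase $j$ has a \emph{public} and a \emph{secret} measure of progress, where ``tracks'' ranges over its $w$ tracks:
\begin{align*}
\Pub_j(x)&=\min_{t\in[n],\,r\in[a]}\ \max_{\text{tracks}}\ P_{t,r}(x),\\
\Sec_j(x)&=\min_{\text{tracks}}\ \min\Big(\min_{i\text{ planted}}(x_i+2d_i),\ \min_{t\in[n]}\big(2b_t-\blk_t(x)\big)\Big).
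\end{align*}
Phase $j$ starts at time $T_j=2U(j-1)$. The clock $\psi$ is given by
\[
\psi_j(x)=T_j+\max\big(\Pub_j(x),\Sec_j(x)\big),\qquad \psi(x)=\min\Big(H,\ 1+\min_{j\in[m]}\psi_j(x)\Big).
\]
Note that $\psi_j(x)>T_j$ for every $x$.\medskip

\noindent\textbf{Targets.}
Fix a track of phase $j$, and let $u=\psi(x)-T_j$ be the \emph{local time}. With $o_{t,r}=b_t-3a+r$, the \emph{gate clock} of stage $t$ is
\[
g_t(x)=\min\Big(u,\ 1+\min_{r\in[a]}\Big(o_{t,r}+\big(\min_{i\in G_{t,r}}\phi_ix_i\big)_+\Big)\Big).
\]
For a label $\nu$, let
\[
y_{t,\nu}(u)=\max\big(u-2\nu,\ \min(u,2b_t-u)\big).
\]
This path rises until time $b_t$, falls for $\nu$ units of time, and then rises again. Each coordinate $i$ of the track has a \emph{target}:
\[
\begin{array}{ll}
\phi_i\cdot\big(g_t(x)-o_{t,r}\big)_+ &\text{if } i\in G_{t,r},\\[1ex]
\displaystyle\min_{t\in[n]}\max\big(y_{t,\nu_t(i)}(u),\,g_t(x)\big) &\text{if $i$ is a row},\\[2ex]
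\displaystyle\min\Big(u,\ 2b_t-u,\ \min_{t'<t}\max\big(y_{t',\nu_{t'}(i)}(u),\,g_{t'}(x)\big)\Big) &\text{if $i$ is a blocker of stage $t$}.
\end{array}
\]

\noindent\textbf{Output.}
The \emph{contribution} of phase $j$ to one of its coordinates $i$ is $\clip_E$ of the target, where
\[
E=\begin{cases}
\min(u,\,2U-u)_+ &\text{if phase $j$ does not keep $i$},\\
\min(u,\,H-T_j-2d_i)_+ &\text{if $i$ is a planted row},\\
u_+ &\text{if $i$ is any other kept coordinate}.
\end{cases}
\]
All three expressions equal $u_+$ when $u\le U$. Finally, $f(x)_i$ is the sum of the contributions to $i$ over all phases that use it.

\subsection{Nonexpansiveness and fixed points}

\begin{lemma}\label{lem:nonexp}
The map $f$ is nonexpansive, and $\norm{f(x)}\le H$ for all $x$.
\end{lemma}
\begin{proof}
By the closure properties in Section~\ref{sec:prelim}, the clock, the gate clocks, the targets and the contributions are all $1$-Lipschitz in $x$.

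Fix a coordinate $i$. A phase $j$ that does not keep $i$ contributes only when $T_j<\psi(x)<T_j+2U$. A phase $j$ that keeps $i$ is the last phase to use it, and contributes only when $\psi(x)>T_j$. So at each point at most one contribution to $i$ is nonzero, and it has absolute value at most $H$.

Now take two points $x,x'$. If at most one phase contributes to $i$ at these two points, then $|f(x)_i-f(x')_i|\le\norm{x-x'}$. Otherwise, say phase $j$ contributes at $x$ and phase $j'>j$ contributes at $x'$. Then phase $j$ does not keep $i$, and
\[
|f(x)_i|+|f(x')_i|\le\big(T_j+2U-\psi(x)\big)+\big(\psi(x')-T_{j'}\big)\le\psi(x')-\psi(x)\le\norm{x-x'}.\qedhere
\]
\end{proof}

Define $h\in\R^k$ as follows. If no phase keeps $i$, then $h_i=0$. If phase $j$ keeps $i$, then with $u_j^*=H-T_j$ we set
\[
h_i=\begin{cases}
u_j^*-2d_i&\text{if $i$ is a planted row},\\
2b_t-u_j^*&\text{if $i$ is a blocker of stage $t$},\\
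\phi_i\cdot(u_j^*-o_{t,r})&\text{if } i\in G_{t,r}.
\end{cases}
\]

\begin{lemma}\label{lem:fixed}
If $\norm{f(x)-x}<1$, or if $\norm{x-h}\le1$, then $\psi(x)=H$ and $f(x)=h$.
\end{lemma}
\begin{proof}
We start with two observations. Consider a phase $j$ with local time $u>0$. No other phase contributes to the coordinates it keeps. Call the phase \emph{open} if in each of its tracks $g_t(x)=u$ for every marked stage $t$.

First, in an open phase a planted row has target at least $u-2d_i$. Indeed, the term of a marked stage is at least $g_t(x)=u$, and the term of an unmarked stage is at least $u-2d_i$ by (F2). A blocker of stage $t$ has target at most $2b_t-u$. Clipping preserves both bounds, since $u\le u_j^*$ and $-u\le2b_t-u$. Hence, in an open phase,
\begin{equation}\label{eq:open}
f(x)_i\ge u-2d_i\ \text{ for planted rows},\qquad f(x)_i\le2b_t-u\ \text{ for blockers of stage $t$}.
\end{equation}

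Second, if $\psi(x)=H$ and all phases are open, then $f(x)=h$. Here every local time is $u=u_j^*\ge2U$, so the contributions to coordinates that are not kept vanish. A planted row is clipped to exactly $u_j^*-2d_i$. A blocker has target $2b_t-u$, because the other terms of its minimum are at least $u-2(a+1)\ge2b_t-u$. A kept gate coordinate has target $h_i$. The last two kinds of target are not changed by clipping.

Now suppose that $\norm{f(x)-x}<1$, and consider a phase with $u>0$. For a marked stage $t$ and $i\in G_{t,r}$ we have $\phi_if(x)_i=(g_t(x)-o_{t,r})_+$, and so $\phi_ix_i>g_t(x)-o_{t,r}-1$. The second argument of the minimum defining $g_t(x)$ is therefore strictly larger than $g_t(x)$. Thus $g_t(x)=u$, and the phase is open. By~\eqref{eq:open} we get $\Sec_j(x)>u-1$, that is, $1+\psi_j(x)>\psi(x)$. The last inequality also holds for phases with $u\le0$, since then $\psi_j(x)>T_j\ge\psi(x)$. By the definition of $\psi$, this forces $\psi(x)=H$. All phases then have $u>0$ and are open, so $f(x)=h$.

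Finally, suppose that $\norm{x-h}\le1$. Then $\Sec_j(x)\ge u_j^*-1$ for every $j$, so $\psi(x)=H$. On kept gates we have $\phi_ix_i\ge u_j^*-o_{t,r}-1$, so all phases are open, and again $f(x)=h$.
\end{proof}

\subsection{Higher accuracy}

Because $f$ is constant near $h$, we can hide a smaller instance there. Let $f^1,\dots,f^\ell$ be maps built as above from independent tracks, with clocks $\psi^e$ and fixed points $h^e$. Put $F_\ell=f^\ell$, and for $e<\ell$ put
\begin{equation}\label{eq:nest}
F_e(x)=f^e(x)+\clip_{(1-\norm{x-h^e})_+}\left(\frac{1}{8H}\,F_{e+1}\big(8H(x-h^e)\big)\right).
\end{equation}
For $x\in\R^k$ write $x^{(1)}=x$ and $x^{(e+1)}=8H(x^{(e)}-h^e)$.

\begin{lemma}\label{lem:nest}
Each $F_e$ is nonexpansive and has norm at most $2H$ everywhere. Moreover:
\begin{enumerate}
\item if $\psi^e(x)<H$, then $F_e(x)=f^e(x)$;
\item if $\norm{F_1(x)-x}<(8H)^{1-\ell}$, then $\psi^e(x^{(e)})=H$ for every $e\in[\ell]$.
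\end{enumerate}
\end{lemma}
\begin{proof}
The norm of $F_e$ is at most $H+1\le2H$. On the closed unit ball around $h^e$, the first term of~\eqref{eq:nest} is constant by Lemma~\ref{lem:fixed}, and the second is nonexpansive by induction. Outside the open ball the second term vanishes. Splitting a line segment at the boundary of the ball shows that $F_e$ is nonexpansive. Item 1 holds because $\psi^e=H$ on the ball.

For item 2, suppose that $e<\ell$ and $\norm{F_e(z)-z}<(8H)^{e-\ell}\le1/4$, where $z=x^{(e)}$. If $\norm{z-h^e}\ge1$, then $F_e(z)=f^e(z)$, and this equals $h^e$ by Lemma~\ref{lem:fixed}, a contradiction. So $z$ is in the ball, where $\psi^e(z)=H$ and $f^e(z)=h^e$. The argument of $\clip$ in~\eqref{eq:nest} has norm at most $1/4$. Hence $\norm{z-h^e}<1/2$, and no clipping occurs. It follows that $\norm{F_{e+1}(x^{(e+1)})-x^{(e+1)}}<(8H)^{e+1-\ell}$. We continue by induction, and apply Lemma~\ref{lem:fixed} when $e=\ell$.
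\end{proof}

\section{The Lower Bound}\label{sec:lower}

We show that a query reveals just one step of the instance, unless one of three events occurs. Two of them are unlikely for information-theoretic reasons. The third is unlikely by $\Hyp(p,s)$.

\subsection{One step per query}

Consider a single map $f$. For $j\in[m]$, $t\in[n]$ and $r\in[a+1]$, the \emph{view} $V(j,t,r)$ consists of all data of the phases before $j$, together with the following data for each track of phase $j$, all indexed by coordinates:
\begin{itemize}
\item the labels, the sets of blockers and the passwords of the stages before $t$;
\item the truncated labels $\min(\nu_t(i),r)$ of stage $t$, and the passwords of the gates $G_{t,r'}$ with $r'<r$.
\end{itemize}
Views grow with $(j,t,r)$ in lexicographic order. They do not include the depths, the planted rows or the marked stages of phase $j$.

For $r\in[a]$, we call a point $x$ a \emph{surprise} at step $(j,t,r)$ if at least one of the following holds:
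\begin{itemize}
\item[(S1)] in some track of phase $j$, $\phi_ix_i>0$ for all $i\in G_{t,r}$;
\item[(S2)] in some track of phase $j$, $\blk_t(x)<\med_t(x)$ or $\low_{t,r}(x)>\med_t(x)$;
\item[(S3)] $\Sec_j(x)>\Pub_j(x)$.
\end{itemize}

\begin{lemma}\label{lem:sim}
There is a polynomial-time procedure $\Sim$ with the following property. If all tracks are regular and $x$ is not a surprise at step $(j,t,r)$, then $\psi(x)<H$ and $\Sim(V(j,t,r+1),x)=f(x)$.
\end{lemma}
\begin{proof}
We explain how to compute $f(x)$ from the view when $x$ is not a surprise. On other inputs $\Sim$ evaluates the same formulas.

\emph{The clock.} Since (S2) fails, in every track $\min(\med_t(x),\blk_t(x))=\med_t(x)$ and $P_{t,r}(x)=b_t+r$. The terms $P_{t',r'}$ with $(t',r')$ after $(t,r)$ are always larger than $b_t+r$, so they do not affect $\Pub_j(x)$. The terms of earlier stages are determined by the view. So are the terms $P_{t,r'}(x)$ with $r'<r$, because they now depend only on $L_t$ and $L_{t,r'}$. Thus $\Pub_j(x)$ can be computed, and it is at most $b_t+r$.

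Since (S3) fails, $\psi_j(x)=T_j+\Pub_j(x)$. Later phases $j'$ have $\psi_{j'}(x)>T_j+2U>\psi_j(x)$, and earlier phases are known completely. So $\psi(x)$ can be computed, and the local time of phase $j$ satisfies
\begin{equation}\label{eq:u}
u\le b_t+r+1\le U .
\end{equation}
In particular $\psi(x)<H$. Later phases contribute nothing, and the contributions of earlier phases can be computed. In phase $j$ we have $E=u_+$ for all coordinates, so it remains to compute the targets in each track of phase $j$.

\emph{Gates.} The gate clocks and gate targets of the stages before $t$ are determined by the view and $u$. Since (S1) fails, the term of index $r$ in the definition of $g_t(x)$ equals $o_{t,r}$, and all later terms are larger. So $g_t(x)$ can be computed, and it is at most $o_{t,r}+1$. The targets on $G_{t,r'}$ are then zero for $r'>r$, and for $r'\le r$ they use passwords in the view. For a stage $t'>t$ we have $g_{t'}(x)\le u\le b_t+a+1\le o_{t',1}$, so all its gate targets are zero.

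\emph{Runners.} The targets of the blockers of earlier stages are determined by the view and $u$. For any other runner $i$, we claim that the target is
\[
\min\Big(y_{t,\min(\nu_t(i),r+1)}(u),\ \min_{t'<t}\max\big(y_{t',\nu_{t'}(i)}(u),\,g_{t'}(x)\big)\Big),
\]
whether $i$ is a row or a blocker. A stage $t'>t$ has $b_{t'}\ge u$, so its terms are at least $u$ and have no effect. In stage $t$, by~\eqref{eq:u},
\[
g_t(x)\le\min(u,\,b_t-2a+1)\le\min(u,\,2b_t-u),
\]
so the gate clock has no effect. Also by~\eqref{eq:u}, $y_{t,\nu}(u)=\min(u,2b_t-u)$ for every $\nu\ge r+1$, and this is exactly the term that appears for a blocker of stage $t$. This proves the claim and the lemma.
\end{proof}

\begin{lemma}\label{lem:info}
Suppose that the phases before $j$ are regular, and let $x$ be any function of $V(j,t,r)$ and independent randomness. The probability that the tracks of phase $j$ are regular and \textnormal{(S1)} or \textnormal{(S2)} holds is negligible.
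\end{lemma}
\begin{proof}
By a union bound it suffices to treat one track. The password of $G_{t,r}$ is independent of $x$, so (S1) has probability at most $2^{-w}$.

For (S2), call a runner \emph{ordinary} if it is an unplanted row or a blocker of a stage $t'\ge t$. Its \emph{type} records its label in stage $t$ and whether it is a row, a blocker of stage $t$, or a later blocker. Condition on the view, on $x$, on the positions and labels of the planted rows, and on the number of ordinary runners of each type. This determines $L_t$, the value $\med_t(x)$, and the set $X$ of coordinates of the ordinary runners with $\nu_t\ge r$.

By (F1), the labels of the ordinary runners before stage $t$ are independent with law $\calL$, whatever their types. The placement is uniform, and all members of $X$ show the same truncated label $r$. Hence the types are arranged on $X$ uniformly at random. In particular, the blockers of stage $t$ form a uniformly random $w$-subset of $X$, and $L_{t,r}\cap X$ is a uniformly random subset of $X$ of a given size.

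We may assume that the counts we conditioned on are compatible with regularity. Planted rows and blockers then number $o(qM)$ by~\eqref{eq:params}. Since label $a+1$ has $20$ times the probability of the labels in $[a]$ combined,
\[
|X|\ge0.9|L_t|,\qquad |L_{t,r}\cap X|\ge0.99qM,\qquad |L_{t,r}|=(1+o(1))|L_{t,r}\cap X| .
\]
At least half of $L_t$ has $x_i\ge\med_t(x)$, and hence so does at least a $0.4$ fraction of $X$. The same holds for $x_i\le\med_t(x)$. By the first statement, $\blk_t(x)<\med_t(x)$ has probability at most $0.6^w$. If $\low_{t,r}(x)>\med_t(x)$, then fewer than $|L_{t,r}|/4\le0.3|L_{t,r}\cap X|$ members of $L_{t,r}\cap X$ have $x_i\le\med_t(x)$. By Hoeffding's inequality for sampling without replacement, this has probability $e^{-\Omega(qM)}$. All three bounds are negligible, since $w\ge\log_2^2a$.
\end{proof}

\subsection{Planted rows are hard to avoid}

To handle (S3) we introduce a game played on the rows of a single track.

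\begin{definition}[Avoidance game]
Fix $t\in[n]$ and $r\in[a]$. In the \emph{$(t,r)$-game} the player receives the $M\times n$ matrix of labels of the rows of a random track. Let $\Lambda$ be the set of rows with label $r$ in stage $t$. The player \emph{wins} by naming a set $Y\subseteq\Lambda$ with $|Y|\ge|\Lambda|/5$ that contains no planted row of depth $r$.
\end{definition}

\begin{lemma}\label{lem:trigger}
Suppose that the tracks of phase $j$ are regular and $\Sec_j(x)>\Pub_j(x)$. Then there is a pair $(t,r)$ such that, in each of the $w$ tracks, the set of rows $i\in L_{t,r}$ with $x_i\le\low_{t,r}(x)$ wins the $(t,r)$-game.
\end{lemma}
\begin{proof}
Let $(t,r)$ attain the minimum in the definition of $\Pub_j(x)$. Take any track and any planted row $i$ of depth $r$ in it. Then $\Sec_j(x)$ is at most the average of $x_i+2r$ and $2b_t-\blk_t(x)$. Therefore
\[
b_t+r+\frac{\low_{t,r}(x)-\blk_t(x)}2\ \le\ P_{t,r}(x)\ <\ \Sec_j(x)\ \le\ b_t+r+\frac{x_i-\blk_t(x)}2 .
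\]
So $x_i>\low_{t,r}(x)$, and $i$ is not in the set. The set has at least $|L_{t,r}|/4-wn\ge|\Lambda|/5$ elements, by regularity and~\eqref{eq:params}.
\end{proof}

The next lemma is the direct product argument of~\cite{CHS05}, in the simple form that suffices for circuits.

\begin{lemma}\label{lem:product}
Suppose that a circuit of size $\poly(a)$ wins $w$ independent copies of the $(t,r)$-game simultaneously with probability at least $\delta=1/\poly(a)$. Then, for large $a$, a circuit of size $\poly(a)$ wins a single copy with probability at least $0.9$.
\end{lemma}
\begin{proof}
Put $\theta=\delta^{1/w}=1-o(1)$. Let $i\in\{0,\dots,w-1\}$ be the largest index for which the first $i$ instances can be fixed so that the circuit wins the remaining $w-i$ with probability at least $\theta^{w-i}$. Hard-wire such a choice.

Given an instance $z$, place it in position $i+1$. Sample instances for the positions after $i+1$, together with their hidden data, and run the circuit. If it wins all the sampled instances, output its answer for $z$. Otherwise try again, up to $J=\lceil5/\delta\rceil$ times.

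Given $z$ and its hidden data, let $\kappa(z)$ be the probability that a trial wins all sampled instances, and let $\alpha(z)$ be the probability that it wins these and $z$ too. Then $\E[\alpha(z)]\ge\theta^{w-i}$. By the maximality of $i$, we have $\kappa(z)\le\kappa_0:=\theta^{w-i-1}$ for every $z$; this is trivial if $i=w-1$. Since $\kappa_0\ge\delta$, the new circuit wins with probability at least
\[
\E\Big[\alpha(z)\sum_{b=0}^{J-1}(1-\kappa(z))^b\Big]\ \ge\ \theta^{w-i}\cdot\frac{1-(1-\kappa_0)^J}{\kappa_0}\ \ge\ \theta(1-e^{-5})\ \ge\ 0.9 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:distinguish}
Suppose that a circuit of size $\poly(a)$ wins the $(t,r)$-game with probability at least $0.9$. Then a circuit of size $\poly(a)$ distinguishes $\calD_1$ from $\calD_0$ with advantage $1-o(1)$.
\end{lemma}
\begin{proof}
We may assume that the player always names a set $Y\subseteq\Lambda$ with $|Y|\ge|\Lambda|/5$, by replacing any other answer with $\Lambda$. By permuting the rows at random, we may also assume that it treats them symmetrically.

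Define a test on an $M\times n$ Boolean matrix as follows. Sample depths and coins conditioned on $d_1=r$ and $\xi_{1,t}=1$, generate labels from the matrix as in a track, run the player, and accept if $1\in Y$. The test does not need $\sigma$ or $\pi$. Let $\tau_b$ be its acceptance probability on the matrix of a random track, conditioned on $\sigma_1=b$.

We first bound $\tau_0$ from below. Since $\E[a\beta\pi_t]=\beta$, row $1$ lies in $\Lambda$ with probability $q$, whether or not it is planted. By symmetry $\Pr[1\in Y]\ge q/5$ in the game, while $\Pr[1\in Y,\ \sigma_1=1]\le\rho q$. For an unplanted row, conditioning on $d_1=r$ and $\xi_{1,t}=1$ gives the same distribution of label matrices as conditioning on $\nu_t(1)=r$, by (F1). Therefore
\[
\tau_0=\Pr[1\in Y\mid\sigma_1=0,\ \nu_t(1)=r]\ge1/5-\rho .
\]

Next we bound $\tau_1$ from above. Let $C$ be the set of planted rows with $d_i=r$ and $\xi_{i,t}=1$. Its size is binomial with mean $\lambda=\rho Mq/a$, and $\lambda\to\infty$ by~\eqref{eq:params}. A winning set is disjoint from $C$. By symmetry,
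\[
\tau_1=\frac{\E|Y\cap C|}{\lambda}\le\frac{\lambda\cdot\Pr[\text{the player loses}]+\E\big||C|-\lambda\big|}{\lambda}\le0.1+\lambda^{-1/2}.
\]
Thus $\tau_0-\tau_1\ge0.1-o(1)$.

Now let $B$ be a $K\times N$ matrix, and recall that $K=wM$ and $N=wn$. For each row $i$, form $w$ submatrices of size $M\times n$ that all have $i$ as their first row, have pairwise disjoint sets of columns, and share no other row. Run the test on each of them, and let the \emph{score} of $i$ be the fraction of acceptances. Output $1$ if some two scores differ by more than $0.05$.

Under $\calD_1$, given $\sigma_i=b$, the $w$ tests for row $i$ are independent with mean $\tau_b$. Under $\calD_0$ they are independent with a mean that does not depend on $i$. In either case, Hoeffding's inequality shows that all scores are within $0.02$ of their means, except with probability $Ke^{-\Omega(w)}=o(1)$. Under $\calD_0$ we then output $0$. Under $\calD_1$, both planted and unplanted rows exist with probability $1-o(1)$, and we then output $1$.
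\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sample the tracks for $f^1,\dots,f^\ell$. There are $\poly(a)$ tracks, so all of them are regular with probability $1-o(1)$. Let $F=F_1$ in that case, and let $F=0$ otherwise. With $\mathbf 1$ denoting the all-ones vector, the input instance is
\[
z\ \longmapsto\ \tfrac12\mathbf 1+\frac{1-\eps}{4H}\,F\big(4H(z-\tfrac12\mathbf 1)\big).
\]
By Lemma~\ref{lem:nest}, this is a $(1-\eps)$-contraction of $[0,1]^k$. We regard a query $z$ as the query $x=4H(z-\frac12\mathbf 1)$ to $F$. By~\eqref{eq:params} we have $\eps\le(8H)^{-\ell}$, so an $\eps$-fixed point satisfies
\begin{equation}\label{eq:final}
\norm{F(x)-x}\le4H\eps+2H\eps<(8H)^{1-\ell}.
\end{equation}

Suppose that, for infinitely many $k$, an algorithm $\calA$ as in the theorem makes fewer than $\ell k^{1+c}/100$ queries. Let it also query its output. By~\eqref{eq:params} it still makes at most $\ell mna$ queries. Assign them, in lexicographic order, to the tuples $(e,j,t,r)\in[\ell]\times[m]\times[n]\times[a]$. Call the query $x$ assigned to $(e,j,t,r)$ a surprise if $x^{(e)}$ is a surprise for $f^e$ at step $(j,t,r)$.\medskip

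\noindent\textbf{The simulated run.}
We run $\calA$ on the same tracks and with the same coins, but with simulated answers. To answer the query assigned to $(e,j,t,r)$, we use $\Sim(V(j,t,r+1),x^{(e)})$ in place of $F_e(x^{(e)})$, where the view refers to $f^e$. We then apply~\eqref{eq:nest} with the maps $f^{e-1},\dots,f^1$. We stop if $\calA$ exceeds its time or query bound, or if we complete a phase that has an irregular track.

If all tracks are regular, the real and simulated runs agree up to the first surprise, by Lemma~\ref{lem:sim} and item 1 of Lemma~\ref{lem:nest}. A successful real run contains a surprise. Indeed, by~\eqref{eq:final} and item 2 of Lemma~\ref{lem:nest}, its last query has $\psi^e(x^{(e)})=H$ for every $e$, and by Lemma~\ref{lem:sim} such a query is a surprise. Hence, with probability at least $2/3-o(1)$, all tracks are regular and the simulated run contains a surprise.\medskip

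\noindent\textbf{Ruling out surprises.}
In the simulated run, the query assigned to $(e,j,t,r)$ depends only on $V(j,t,r)$, on the maps $f^1,\dots,f^{e-1}$ and on the coins of $\calA$. By Lemma~\ref{lem:info} and a union bound over the $\poly(a)$ queries, (S1) and (S2) account for probability $o(1)$. So with probability at least $1/2$, all tracks are regular and some query satisfies (S3).

By Lemma~\ref{lem:trigger} and averaging, there are a fixed tuple $(e,j,t,r)$ and a fixed pair $(t',r')$ with the following property. With probability at least $1/(2\ell mn^2a^2)=1/\poly(a)$, the query assigned to $(e,j,t,r)$ yields winning sets for the $(t',r')$-game in all $w$ tracks of phase $j$ of $f^e$.

These sets can be computed in time $\poly(a)$ from the label matrices of the rows of those $w$ tracks. To do so, sample the blockers, passwords and placements of those tracks, all earlier phases and maps, and the coins of $\calA$. All of these are independent of the $w$ game instances, and together with the label matrices they determine every view that is needed. Then carry out the simulated run up to the given query.

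We have obtained a circuit of size $\poly(a)$ that wins $w$ independent copies of the $(t',r')$-game with probability $1/\poly(a)$. Lemmas~\ref{lem:product} and~\ref{lem:distinguish} turn it into a circuit of size $\poly(a)$ that distinguishes $\calD_1$ from $\calD_0$ with advantage $1-o(1)$. This happens for infinitely many $a$, contradicting $\Hyp(p,s)$.
\end{proof}

\section{Low-Degree Evidence for the Hypothesis}\label{sec:lowdeg}

We prove a slightly stronger statement than Theorem~\ref{thm:lowdeg}, in which only the number of rows per monomial is limited. It implies the version in the introduction because $N/a^8\ge N^{1/9}$ when $p\ge9$.

\begin{lowrepeat}[Formal Version]
Let $p\ge9$, $s\ge2p+1$ and $D=N/(4a^8)$. Let $Q\colon\{0,1\}^{K\times N}\to\R$ be a sum of functions, each of which depends on at most $D$ rows. Then
\[
\big|\E_{\calD_1}[Q]-\E_{\calD_0}[Q]\big|\le O(a^{-1/2})\cdot\sqrt{\Var_{\calD_0}[Q]} .
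\]
\end{lowrepeat}
\begin{proof}
For $S\subseteq[K]\times[N]$, let $\chi_S(B)=\prod_{(i,t)\in S}(B_{i,t}-\beta)/\sqrt{\beta(1-\beta)}$. These functions are orthonormal under $\calD_0$, and $Q$ is a linear combination of those for which $S$ meets at most $D$ rows. By the Cauchy--Schwarz inequality, it suffices to show that the sum of $(\E_{\calD_1}\chi_S)^2$ over all such nonempty $S$ is $O(1/a)$.

Put $z_t=a\pi_t-1$ and $\mu=\beta/(1-\beta)\le2\beta$. Given $\sigma$ and $\pi$, the entry $B_{i,t}$ has mean $\beta(1+\sigma_iz_t)$. So if $S$ meets exactly $r$ rows and has $j_t$ elements in column $t$, then
\[
\E_{\calD_1}\chi_S=\mu^{|S|/2}\,\rho^r\prod_{t\in[N]}\E\big[z_t^{j_t}\big].
\]
We have $\E[z_t]=0$, $\E[z_t^2]\le a$ and $|z_t|\le a$, and hence $|\E[z_t^j]|\le a^{j-1}$ for $j\ge2$.

Fix a set of $r\le D$ rows, and note that $r\mu a^2\le1$. The sets $S$ that meet exactly these rows contribute at most
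\[
\rho^{2r}\Bigg(1+\sum_{j=2}^r\binom rj\mu^ja^{2j-2}\Bigg)^{N}\le\rho^{2r}\big(1+(r\mu a)^2\big)^N\le\rho^{2r}\exp\big(4r^2a^8/N\big)\le(e\rho^2)^r .
\]
The first inequality uses $e^y-1-y\le y^2$ for $y=r\mu a^2$. There are at most $K^r/r!$ choices of rows, and $K\rho^2=N^2/K\le1/a$. So the whole sum is at most $\sum_{r\ge1}(e/a)^r/r!=O(1/a)$.
\end{proof}

\section*{AI disclosure}
This manuscript, including its proofs, was produced by an AI system.

\end{document}
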